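# LOSS OF BIORTHOGONALITY AND CONVERGENCE OF RITZ PAIRS IN THE FINITE PRECISION $s$-STEP BICONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Paige's principle that loss of orthogonality implies convergence to the two-sided Lanczos process for an arbitrary matrix, with no assumption on eigenvalue gaps or eigenvector conditioning. After $n$ steps with local error $\eta$, the loss of biorthogonality is at most $60n^2\eta/\sigma^2$, where $\sigma$ is the smallest relative residual estimate of a left or right approximate eigenvector in the computed subspaces. The exponent 2 is optimal in the local error model. A bound with exponent 24 and a larger power of $n$ holds for ordinary Ritz pairs. We apply this to $s$-step biconjugate gradient, assuming no near-breakdown and sufficiently accurate polynomial bases. Until a Ritz value stabilizes, the updated residuals span Krylov spaces of a nearby matrix, and their norms exceed those of GMRES for that matrix by at most a factor linear in $n$.

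## 1. Introduction

The biconjugate gradient method (BICG) solves $Ax=b$ with short recurrences, and its $s$-step form performs $s$ iterations per round of communication. In exact arithmetic, both produce two biorthogonal sequences of residuals. Rounding errors destroy biorthogonality and, eventually, linear independence.

Tong and Ye [17] for classical BICG, and Carson and Demmel [2] for $s$-step BICG, bounded the computed residual by an amplification factor times the GMRES residual of a perturbed matrix $A+\Delta A$. Both the factor and $\Delta A$ involve the pseudoinverse of the matrix of all normalized residuals, which their analyses do not control. For symmetric Lanczos, Paige [12] showed that this basis remains well conditioned until a Ritz value stabilizes. Carson and Demmel close their paper by asking whether a similar result holds in their setting.

In this work we answer that question for general nonsymmetric $A$, under local assumptions that exclude near-breakdown and poor $s$-step bases. To our knowledge the result is new even for $s=1$. The difficulty is that the Lanczos matrix may be defective or have exponentially ill-conditioned eigenvectors, so Paige's expansion in Ritz vectors is unavailable.

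We replace that expansion by an integral over the complex plane. This shows that loss of biorthogonality forces an approximate eigenvector into one of the computed subspaces (Theorem 4.3), with an optimal exponent (Theorem 4.4). We then prove that such a vector cannot appear unless an ordinary left or right Ritz pair has converged at the same or an earlier step (Theorem 5.3). The exponent in this second result is independent of $n$, but it is large and we do not claim that it is sharp. Theorem 6.1 gives the consequences for BICG.

## 2. Related work

**2.1. Finite precision Lanczos methods.** The symmetric theory is due to Paige [12]. Carson and Demmel [3] extended it to symmetric $s$-step Lanczos. Chen [4] gives a simplified account, and Sinha [14] treats block versions.

For the nonsymmetric process, Bai [1] derived the analogue of Paige's identity, of which our Lemma 4.1 is a form. It bounds the inner product of a new Lanczos vector with each opposite Ritz vector. Converting these inner products into a bound on the loss of biorthogonality costs the condition number of the eigenvector matrix of the Lanczos matrix. Our bounds have no such factor. Day [5] maintains approximate biorthogonality by explicit corrections. Paige, Panayotov, and Zemke [13] interpret the perturbed process as an exact one for an augmented matrix.

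**2.2. Approximate eigenvectors and analytic tools.** Ritz vectors can fail to converge even when the subspace contains a good approximate eigenvector. This motivated Jia's refined Ritz vectors [7, 8]. The singular value function used below defines the rectangular pseudospectra of Toh and Trefethen [16], and its minimum is a distance to uncontrollability [6].

Section 4 uses the $\bar\partial$ method familiar from the corona problem; see Treil and Wick [18]. Section 5 borrows the logarithmic derivative device from the proof of the Mason–Stothers theorem [11, 15]. We also use the Hardy–Littlewood–Sobolev inequality with Lieb's constant [10]. For $a\ge0$ on $\mathbb C$, with integrals taken with respect to area, it states that

$$\iint\frac{a(z)a(\zeta)}{|z-\zeta|}\le 2\sqrt\pi\,\|a\|_{L^{4/3}}^2 .\tag{2.1}$$

**2.3. $s$-step BICG.** We use Algorithm 1 of [2] for $A\in\mathbb R^{N\times N}$, starting from $p_0=r_0$ and any $\tilde p_0=\tilde r_0$. Norms are Euclidean, and $T$ denotes transposition without conjugation.

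Outer loop $k$ forms a matrix $Q_k$ from two groups of columns: $s+1$ starting with $p_{sk}$, and $s$ starting with $r_{sk}$. Each group obeys a recurrence $x_{l+1}=\gamma_l(A-\theta_lI)x_l+\gamma_l'x_{l-1}$. The coefficients define a matrix $B_k$ such that, in exact arithmetic, $AQ_ky=Q_kB_ky$ whenever $y$ vanishes at the last position of each group. The matrix $\tilde Q_k$ is formed likewise from $A^T$, $\tilde p_{sk}$, and $\tilde r_{sk}$, and $G_k=\tilde Q_k^TQ_k$.

Let $r_0'$ and $p_0'$ be the unit coordinate vectors that select $r_{sk}$ and $p_{sk}$. For $j=0,\dots,s-1$ and $i=sk+j$, the inner loop computes

$$\alpha_i=\frac{\tilde r_j'^TG_kr_j'}{\tilde p_j'^TG_kB_kp_j'},\qquad r_{j+1}'=r_j'-\alpha_iB_kp_j',$$

$$\beta_{i+1}=\frac{\tilde r_{j+1}'^TG_kr_{j+1}'}{\tilde r_j'^TG_kr_j'},\qquad p_{j+1}'=r_{j+1}'+\beta_{i+1}p_j',$$

with the same updates for $\tilde r'$ and $\tilde p'$. It then recovers $r_{sk+s}=Q_kr_s'$, $p_{sk+s}=Q_kp_s'$, and their duals. The solution updates play no role here.

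## 3. $s$-step BICG as a perturbed Lanczos process

Let $T_n$ be tridiagonal with diagonal $a_j$, superdiagonal $b_j$, and subdiagonal $c_j$, where $b_jc_j\ne0$ for $1\le j\le n$. Appending the row $c_ne_n^T$ gives the $(n+1)\times n$ matrix $\underline T_n$. Interchanging $b$ and $c$ gives $\underline{\tilde T}_n$. We write $\underline I$ for $I_n$ with a zero row appended, and $V_k=[v_1,\dots,v_k]$, $W_k=[w_1,\dots,w_k]$.

**Definition 3.1.** A *perturbed Lanczos process* of length $n$, scale $\tau$, and local error $\eta$ is a pair of relations

$$AV_n=V_{n+1}\underline T_n+[f_1,\dots,f_n],\qquad A^TW_n=W_{n+1}\underline{\tilde T}_n+[\tilde f_1,\dots,\tilde f_n],\tag{3.1}$$

with $\|\underline T_n\|,\|\underline{\tilde T}_n\|\le\tau$, with $|w_j^Tv_j-1|\le\eta$ for $j\le n+1$, and with

$$|w_i^Tf_j|,\quad|\tilde f_i^Tv_j|,\quad|c_jw_j^Tv_{j+1}|,\quad|b_jw_{j+1}^Tv_j|\ \le\ \eta\tau\qquad(i,j\le n).$$

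We now show that finite precision $s$-step BICG is such a process. We scale so that $\|A\|=1$ and use the standard floating point model [9] with unit roundoff $\epsilon$, without underflow or overflow. All symbols denote computed quantities. Inside an outer loop, $r_i$ and $p_i$ are the exact products $Q_kr_j'$ and $Q_kp_j'$. We put $\rho_i=\tilde r_i^Tr_i$.

Suppose that $n$ iterations are completed with nonzero residuals. Two parameters describe the run.

First, $\Gamma\ge1$ measures cancellation in the bases. For all coordinate vectors that occur, and likewise for their duals,

$$\big\||Q_k||r_j'|\big\|\le\Gamma\|Q_kr_j'\|,\qquad \big\||Q_k||p_j'|\big\|,\ \big\||Q_k||B_k||p_j'|\big\|\le\Gamma\|Q_kp_j'\|.\tag{3.2}$$

This does not require $Q_k$ to have full rank.

Second, $\omega\ge1$ measures proximity to breakdown. For $0\le i\le n$ (with $i<n$ in the case of $\alpha_i$),

$$\|r_i\|\|\tilde r_i\|\le\omega|\rho_i|,\quad \omega^{-1}\le|\alpha_i|\le\omega,\quad \|p_i\|\le\omega\|r_i\|,\quad \|\tilde p_i\|\le\omega\|\tilde r_i\|.\tag{3.3}$$

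Each of these conditions concerns a single iteration. Set

$$\epsilon_\Gamma=(N^{3/2}+s)\,\Gamma^2\epsilon .$$

In this section and in Section 6, $C$ is a sufficiently large absolute constant, and $O(x)$ denotes a quantity of norm at most $C\omega^Cx$.

Let $\hat\rho_i=\rho_0\beta_1\cdots\beta_i$, and define

$$v_{i+1}=\frac{r_i}{\|r_i\|},\qquad w_{i+1}=\frac{\|r_i\|\,\tilde r_i}{\hat\rho_i},$$

$$a_{i+1}=\frac1{\alpha_i}+\frac{\beta_i}{\alpha_{i-1}},\qquad b_{i+1}=-\frac{\beta_{i+1}\|r_i\|}{\alpha_i\|r_{i+1}\|},\qquad c_{i+1}=-\frac{\|r_{i+1}\|}{\alpha_i\|r_i\|},\tag{3.4}$$

where terms containing $\beta_0$ are zero.

**Lemma 3.2.** *Assume (3.2), (3.3), and $C\omega^Cn\epsilon_\Gamma\le1$. Then (3.4) is a perturbed Lanczos process with $1\le\tau=O(1)$ and $\eta=O(n\epsilon_\Gamma)$. Moreover, $\|w_j\|\le2\omega$, and $f_j$ and $\tilde f_j$ are $O(\epsilon_\Gamma)$.*

*Proof.* For $j<s$, the vector $p_j'$ vanishes at the last position of each group. The standard error bounds give the following componentwise estimates, up to absolute constant factors.

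- The vector $(AQ_k-Q_kB_k)p_j'$ is bounded by $N\epsilon(|A||Q_k|+|Q_k||B_k|)|p_j'|$.
- The error in $r_{j+1}'$ is bounded by $s\epsilon(|r_j'|+|\alpha_i||B_k||p_j'|)$.
- The error in $p_{j+1}'$ is bounded by $\epsilon(|r_{j+1}'|+|p_{j+1}'|)$.
- The error in recovering $Q_ky$ is bounded by $s\epsilon|Q_k||y|$.
- A computed $\tilde y^TG_ky$ differs from $(\tilde Q_k\tilde y)^TQ_ky$ by at most $(N+s)\epsilon|\tilde y|^T|\tilde Q_k|^T|Q_k||y|$. For $y=B_kp_j'$, replace $|y|$ by $|B_k||p_j'|$.

Using (3.2), (3.3), and $\||A|\|\le\sqrt N$, we obtain

$$r_{i+1}=r_i-\alpha_iAp_i+O(\epsilon_\Gamma\|r_i\|),\qquad p_i=r_i+\beta_ip_{i-1}+O(\epsilon_\Gamma\|r_i\|),\tag{3.5}$$

the dual relations, and

$$\beta_i=(1+O(\epsilon_\Gamma))\rho_i/\rho_{i-1},\qquad \alpha_i\tilde p_i^TAp_i=(1+O(\epsilon_\Gamma))\rho_i.\tag{3.6}$$

Hence $w_{i+1}^Tv_{i+1}=\rho_i/\hat\rho_i=1+O(n\epsilon_\Gamma)$, and $\|w_{i+1}\|\le2\omega$.

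By (3.5), each residual norm grows by at most a factor $O(1)$ per step. Then (3.3) and (3.6) give

$$\beta_i=O(1),\qquad \beta_i\|r_{i-1}\|=O(\|r_i\|),\qquad \beta_i\|\tilde r_{i-1}\|=O(\|\tilde r_i\|).$$

So the coefficients in (3.4) are $O(1)$. Eliminating $p_i$ from (3.5) yields

$$Ar_i=-\frac{\beta_i}{\alpha_{i-1}}r_{i-1}+a_{i+1}r_i-\frac1{\alpha_i}r_{i+1}+O(\epsilon_\Gamma\|r_i\|).$$

After scaling, this relation and its dual are (3.1), with $f_j,\tilde f_j=O(\epsilon_\Gamma)$.

It remains to check local biorthogonality. Up to terms $O(\epsilon_\Gamma|\rho_i|)$, relations (3.5) and (3.6) give

$$\frac{\tilde r_i^Tr_{i+1}}{\alpha_i}=\beta_i\tilde p_{i-1}^TAp_i=\frac{\beta_i}{\alpha_{i-1}}\big((\tilde r_{i-1}-\tilde r_i)^Tr_i+\beta_i\rho_{i-1}\big)=\frac{\beta_i}{\alpha_{i-1}}\tilde r_{i-1}^Tr_i .$$

Dividing by $-\hat\rho_i$ shows that $c_{i+1}w_{i+1}^Tv_{i+2}=c_iw_i^Tv_{i+1}+O(\epsilon_\Gamma)$, where the first term on the right is absent for $i=0$. Summing gives the bound $O(n\epsilon_\Gamma)$. The dual calculation bounds $b_jw_{j+1}^Tv_j$. ∎

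Classical BICG satisfies (3.5) and (3.6) with $\Gamma=s=1$, so our results apply to it as well.

**3.1. Measures of convergence.** If $T_ky=\theta y$ and $\|y\|=1$, the usual residual estimate of this right Ritz pair is $|c_ky_k|$. For a left Ritz pair, $T_k^T\tilde y=\theta\tilde y$ with $\|\tilde y\|=1$, it is $|b_k\tilde y_k|$. Let $\mu_n$ be the smallest of all these numbers over $1\le k\le n$. We say that a Ritz value has *stabilized* when $\mu_n$ is small. That value then lies in the closed $\mu_n$-pseudospectrum of every later Lanczos matrix.

Allowing arbitrary vectors in the two subspaces leads to

$$\sigma(z)=\sigma_{\min}(\underline T_n-z\underline I),\qquad \tilde\sigma(z)=\sigma_{\min}(\underline{\tilde T}_n-z\underline I),\qquad \hat\sigma_n=\min_{z\in\mathbb C}\min\{\sigma(z),\tilde\sigma(z)\}.$$

Padding an eigenvector of $T_k$ with zeros shows that $\hat\sigma_n\le\mu_n\le\tau$. Since $b_jc_j\neq0$, we have $\hat\sigma_n>0$. Also, $\sigma(z),\tilde\sigma(z)\ge|z|-\tau$.

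## 4. Bounds on $\|W_{n+1}^TV_{n+1}-I\|$

Let $U_k$ be the strictly upper triangular part of $W_k^TV_k$. We begin with the identity of Paige and Bai.

**Lemma 4.1.** *For a perturbed Lanczos process, $E=\underline T_nU_n-U_{n+1}\underline T_n$ satisfies $\|E\|\le4n\eta\tau$.*

*Proof.* Write $m_{ij}=w_i^Tv_j$, and take terms with an index zero to vanish. Evaluating $w_i^TAv_j$ by both recurrences gives, for $i,j\le n$,

$$c_{i-1}m_{i-1,j}+a_im_{ij}+b_im_{i+1,j}-b_{j-1}m_{i,j-1}-a_jm_{ij}-c_jm_{i,j+1}=w_i^Tf_j-\tilde f_i^Tv_j .$$

The entry $E_{ij}$ is the left side with only the strictly upper triangular $m$'s retained. Thus $E_{ij}=0$ for $i>j$, and $E_{jj}=c_{j-1}m_{j-1,j}-c_jm_{j,j+1}$. For $j>i$, the entry equals the right side, with the additional term $b_i(m_{ii}-m_{i+1,i+1})$ when $j=i+1$. Every entry therefore has modulus at most $4\eta\tau$. ∎

The next lemma recovers $U_{n+1}$ from $E$ without using eigenvectors. Define

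$$\Phi=\Big(\frac1\pi\int_{\mathbb C}\sigma(z)^{-4}\Big)^{1/2}.$$

**Lemma 4.2.** *Let $U_{n+1}$ be any strictly upper triangular matrix with leading block $U_n$, and let $E=\underline T_nU_n-U_{n+1}\underline T_n$. Then $\|U_{n+1}\|\le3n\Phi\|E\|$.*

*Proof.* Put $H(z)=\underline T_n-z\underline I$. This matrix has full column rank, so its pseudoinverse $H^+$ is smooth and $\|H^+\|=1/\sigma$. Let $\tilde y(z)\in\mathbb C^{n+1}$ solve $\tilde y^TH=0$ with $\tilde y_1=1$. Its $j$th entry is a polynomial of exact degree $j-1$. With $q=\overline{\tilde y}/\|\tilde y\|^2$, we have

$$HH^+=I-q\tilde y^T,\qquad \tilde y^Tq=1 .$$

Apply $\bar\partial=\partial/\partial\bar z$. Since $H$ and $\tilde y$ are holomorphic,

$$\bar\partial H^+=-H^+(\bar\partial q)\,\tilde y^T,\qquad \tilde y^T\bar\partial q=0.\tag{4.1}$$

Let $h=\|\tilde y\|\,\|\bar\partial q\|$. Direct differentiation gives

$$h^2=\frac{\|\tilde y\|^2\|\tilde y'\|^2-|\tilde y^*\tilde y'|^2}{\|\tilde y\|^4}=\frac14\Delta\log\|\tilde y\|^2 .$$

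Since $\tilde y$ has degree $n$, Green's theorem yields

$$\int h^2=\pi n.\tag{4.2}$$

The last row of $U_{n+1}$ is zero, so $E=HU_n-U_{n+1}H$ for every $z$. Multiply on the left by $\tilde y^T$ and on the right by $H^+$ to get

$$\tilde y^TU_{n+1}=\lambda\tilde y^T-\tilde y^TEH^+,\qquad\text{where }\lambda=\tilde y^TU_{n+1}q.\tag{4.3}$$

By (4.1) and (4.3),

$$\bar\partial\lambda=\tilde y^TU_{n+1}\bar\partial q=-\tilde y^TEH^+\bar\partial q .$$

Hence $|\bar\partial\lambda|\le\|E\|a$, where $a=h/\sigma$. As $z\to\infty$, $\lambda$ tends to the last diagonal entry of $U_{n+1}$, which is zero. The Cauchy–Pompeiu formula therefore gives

$$|\lambda(z)|\le\frac{\|E\|}\pi\int\frac{a(\zeta)}{|z-\zeta|}.\tag{4.4}$$

Next, $zH^+\to-\underline I^T$ as $z\to\infty$. Stokes' theorem and (4.1) give the resolution of the identity

$$\underline I^T=\frac1\pi\int H^+(\bar\partial q)\,\tilde y^T .$$

Multiply this on the right by $U_{n+1}$ and substitute (4.3). Since $\|\underline I^TU_{n+1}\|=\|U_{n+1}\|$, the bound (4.4) yields

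$$\|U_{n+1}\|\le\|E\|\Big(\frac1{\pi^2}\iint\frac{a(z)a(\zeta)}{|z-\zeta|}+\frac1\pi\int\frac h{\sigma^2}\Big).$$

By Hölder's inequality and (4.2),

$$\|a\|_{L^{4/3}}^2\le\|h\|_{L^2}^2\,\|1/\sigma\|_{L^4}^2=\pi^{3/2}n\Phi .$$

So (2.1) bounds the first term in parentheses by $2n\Phi$. The Cauchy–Schwarz inequality bounds the second by $\sqrt n\,\Phi$. ∎

Together, the two lemmas give our first main result.

**Theorem 4.3.** *For every matrix $A$ and every perturbed Lanczos process of length $n$,*

$$\|U_{n+1}\|\le12n^2\eta\tau\Phi\qquad\text{and}\qquad\|W_{n+1}^TV_{n+1}-I\|\le60\,n^2\eta\,(\tau/\hat\sigma_n)^2 .\tag{4.5}$$

*Proof.* The first bound combines Lemmas 4.1 and 4.2. Use $\sigma(z)\ge\hat\sigma_n$ for $|z|\le2\tau$, and $\sigma(z)\ge|z|-\tau$ elsewhere. This gives

$$\Phi^2\le\frac{4\tau^2}{\hat\sigma_n^4}+\frac5{3\tau^2},$$

so $\Phi\le2.4\,\tau/\hat\sigma_n^2$. Interchanging the two sequences bounds the strictly lower triangular part in the same way. The diagonal contributes at most $\eta$. ∎

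If $T_n$ is normal, then $\sigma(z)\ge\max\{\hat\sigma_n,\operatorname{dist}(z,\operatorname{spec}T_n)\}$, and integration gives $\Phi\le\sqrt{2n}/\hat\sigma_n$. The first bound in (4.5) then reduces to a law of Paige's form, with the first power of the residual. In general the square is needed.

**Theorem 4.4.** *Fix $m\ge2$. For all small $t>0$ there is a real perturbed Lanczos process of length $n=2m-1$, with $\|A\|$, $\tau$, $\|v_j\|$, and $\|w_j\|$ bounded independently of $t$, such that*

$$\eta\lesssim t^{2m-1},\qquad \mu_n\ge\hat\sigma_n\gtrsim t^m,\qquad\Phi\lesssim t^{1-2m},\qquad\|U_{n+1}\|\gtrsim1 .$$

*The implied constants depend only on $m$. In particular, the exponent 2 in (4.5) cannot be lowered, even if the factor $60n^2$ is replaced by an arbitrary function of $n$.*

*Proof.* Consider the operator $(1+x)^2\frac{d}{dx}-(m-1)(1+x)$ on polynomials of degree less than $m$. It is nilpotent, as the basis $(1+x)^j$ shows. Its matrix $M$ in the monomial basis is tridiagonal with nonzero off-diagonal entries. Take

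$$T_m=M,\qquad b_m=c_m=t^m,\qquad a_j=0,\quad b_j=c_j=t\quad(m<j\le n),$$

and let $\tau$ be a fixed bound for the norms.

We first bound $\sigma$. Let $\xi=(\underline T_n-z\underline I)x$, and split $x=(x',x'')$ after entry $m$.

If $|z|\le3t$, back substitution through rows $n+1,\dots,m+2$ gives $\|x''\|\lesssim\|\xi\|/t$. Rows $m+1,\dots,2$ then give $\|x'\|\lesssim\|\xi\|/t^m$.

If $3t\le|z|\le2\tau$, inverting the two diagonal blocks gives

$$\|x''\|\le\frac3{|z|}\big(\|\xi\|+t^m\|x'\|\big),\qquad\|x'\|\lesssim|z|^{-m}\big(\|\xi\|+t^m\|x''\|\big).$$

Thus $\|x'\|\lesssim|z|^{-m}\|\xi\|+t^{m-1}\|x'\|$, and the last term can be absorbed for small $t$.

It follows that $\sigma(z)\gtrsim\max\{t,|z|\}^m$ for $|z|\le2\tau$, and likewise for $\tilde\sigma$. This proves the claims about $\hat\sigma_n$ and $\Phi$.

Now define $U_{n+1}$ by $\underline T_nU_n-U_{n+1}\underline T_n=t^{2m-1}e_1e_1^T$, with first column zero. Column $j$ of this equation determines column $j+1$ of $U_{n+1}$. The result is strictly upper triangular, and

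$$c_1\cdots c_j\,U_{n+1}e_{j+1}=-t^{2m-1}\underline I\,\psi_j(T_n)e_1,$$

where $\psi_j$ is the characteristic polynomial of $T_j$ with its first row and column deleted. Hence $\|U_{n+1}\|\lesssim1$.

As $t\to0$, the first block of $\psi_n(T_n)e_1$ tends to $\psi_m(M)M^{m-1}e_1=\psi_m(0)M^{m-1}e_1$. This is nonzero: since $M$ is unreduced tridiagonal, $e_1$ is cyclic and $\psi_m$ is coprime to $\det(zI-M)=z^m$. As $c_1\cdots c_n$ is a constant multiple of $t^{2m-1}$, we get $\|U_{n+1}\|\gtrsim1$.

Finally, set $V_{n+1}=I$ and $W_{n+1}^T=I+U_{n+1}$. Let the first $n$ columns of $A$ be $\underline T_n$, and choose its last column to solve

$$W_n^TAe_{n+1}=\underline{\tilde T}_n^TW_{n+1}^Te_{n+1}.$$

A bounded solution exists because $I+U_n$ has a bounded inverse. Then (3.1) holds with the single nonzero error $\tilde f_1=-t^{2m-1}e_1$. Also $w_j^Tv_j=1$, $w_{j+1}^Tv_j=0$, and $c_jw_j^Tv_{j+1}=-t^{2m-1}$, so $\eta\lesssim t^{2m-1}$.

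For any exponent $\gamma<2-1/m$ we have $\eta/\hat\sigma_n^\gamma\to0$, while the loss of biorthogonality does not tend to zero. Since $m$ is arbitrary, the last assertion follows. ∎

## 5. The case of ordinary Ritz pairs

We now bound $\hat\sigma_n$ from below in terms of $\mu_n$. No such bound with a fixed exponent holds for one-sided processes such as Arnoldi's. For example, take $n=2m$ and $a_j=b_j=0$, with $c_j=1$ for $j\le m$ and $c_j=1/4$ thereafter. Every right Ritz residual is at least $1/4$. Yet the vector defined by $x_1=1$ and $x_{j+1}=2c_jx_j$ shows that $\sigma(1/2)\le2^{-m}$.

In the two lemmas below we scale so that $\tau=1$ and write $\mu=\mu_n$. Then $\mu\le|b_j|,|c_j|\le1$. Put

$$\chi_j=\det(zI-T_j),\qquad u_j=z-a_j,\qquad d_j=b_jc_j,$$

so that $\chi_0=1$ and $\chi_{j+1}=u_{j+1}\chi_j-d_j\chi_{j-1}$. Define

$$y_j=\frac{\chi_{j-1}}{b_1\cdots b_{j-1}},\qquad\tilde y_j=\frac{\chi_{j-1}}{c_1\cdots c_{j-1}},$$

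and let $y^{(j)}$ and $\tilde y^{(j)}$ be the vectors of the first $j$ entries. At a zero of $\chi_j$ these are right and left eigenvectors of $T_j$, so

$$\mu\|y^{(j)}\|\le|c_jy_j|\qquad\text{whenever }\chi_j=0,\ j\le n.\tag{5.1}$$

**Lemma 5.1.** *For $j<n$, every zero of $\chi_j$ is at distance at least $\mu^2$ from every zero of $\chi_{j+1}$.*

*Proof.* Let $T_{j+1}x=\theta x$ and $T_j^T\tilde x=\theta'\tilde x$, with unit vectors $x$ and $\tilde x$. Evaluating $[\tilde x^T,0]\,T_{j+1}x$ in two ways gives

$$(\theta-\theta')[\tilde x^T,0]\,x=b_j\tilde x_jx_{j+1}.$$

The claim follows from $|b_j\tilde x_j|\ge\mu$ and $|x_{j+1}|\ge|c_{j+1}x_{j+1}|\ge\mu$. ∎

The zeros of a single $\chi_j$ may still cluster or coincide, so interpolation at them can be unstable. The next lemma combines the Ritz values of four consecutive steps to extend (5.1) to a whole disk.

**Lemma 5.2.** *Let $\nu=2^{-18}n^{-5}\mu^6$. For $1\le k<n$ and $|z|\le2$,*

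$$\nu\|y^{(k)}\|\le\max\{|c_ky_k|,|b_ky_{k+1}|\},\qquad\nu\|\tilde y^{(k)}\|\le\max\{|b_k\tilde y_k|,|c_k\tilde y_{k+1}|\}.$$

*Proof.* By symmetry it suffices to prove the first inequality. It is immediate for $k=1$, so let $k\ge2$. Put $Y=b_1\cdots b_{k-1}y^{(k)}$, a vector polynomial of degree $k-1$. We must show that $\nu\|Y\|\le\max\{|c_k\chi_{k-1}|,|\chi_k|\}$.

From (5.1) we obtain

$$\|Y\|\le\begin{cases}\mu^{-2}|\chi_k|&\text{where }\chi_{k+1}=0,\\ \mu^{-1}|c_k\chi_{k-1}|&\text{where }\chi_k=0,\\ \mu^{-1}|\chi_k|&\text{where }\chi_{k-1}=0,\\ 2\mu^{-1}|\chi_{k-1}|&\text{where }\chi_{k-2}=0.\end{cases}\tag{5.2}$$

The first line uses $|b_k|\ge\mu$. The third uses $y_k=0$ and $\chi_k=-d_{k-1}\chi_{k-2}$. The fourth uses $y_{k-1}=0$ and $c_{k-2}y_{k-2}=-b_{k-1}y_k$.

For $j=k-1$ and $j=k$, consider the rational vector function

$$R_j=\frac Y{\chi_j}\Big(\frac{\chi_{j+1}'}{\chi_{j+1}}-\frac{\chi_{j-1}'}{\chi_{j-1}}\Big),$$

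which vanishes at infinity. We claim that all its poles are simple.

A zero of $\chi_{j\pm1}$ of multiplicity $m$ is not a zero of $\chi_j$, and it contributes the residue $\pm mY/\chi_j$. Near a zero of $\chi_j$ of multiplicity $m$, differentiate $\chi_{j+1}/\chi_{j-1}=u_{j+1}\chi_j/\chi_{j-1}-d_j$ to obtain

$$R_j=\frac{\chi_j'}{\chi_j}\cdot\frac{u_{j+1}Y}{\chi_{j+1}}+\text{a holomorphic function}.$$

This pole is also simple, with residue $-m\,u_{j+1}Y/(d_j\chi_{j-1})$.

At a Ritz value, $|u_{j+1}|\le2$. By (5.2), the norms of the residues therefore sum to at most $4n/\mu^2$ for $R_k$, and to at most $5n/\mu$ for $R_{k-1}$. At distance at least $\delta$ from all zeros of $\chi_{k-2},\dots,\chi_{k+1}$, partial fractions give

$$\|R_k\|\le\frac{4n}{\mu^2\delta},\qquad\|R_{k-1}\|\le\frac{5n}{\mu\delta}.\tag{5.3}$$

We next recover $Y$ from these two functions. Let $\ell=\chi_k'/\chi_k-\chi_{k-1}'/\chi_{k-1}$. Differentiating

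$$\frac{\chi_{k+1}}{\chi_{k-1}}=u_{k+1}\frac{\chi_k}{\chi_{k-1}}-d_k\qquad\text{and}\qquad\frac{d_{k-1}\chi_{k-2}}{\chi_k}=u_k\frac{\chi_{k-1}}{\chi_k}-1$$

gives

$$\chi_{k+1}R_k=(1+u_{k+1}\ell)Y,\qquad d_{k-1}\chi_{k-2}R_{k-1}=(u_k\ell-1)Y .$$

Write $X_3=\chi_{k+1}$, $X_2=\chi_k$, $X_1=c_k\chi_{k-1}$, and $X_0=c_kd_{k-1}\chi_{k-2}$. Eliminating $\ell$, we obtain

$$(u_k+u_{k+1})\,Y=u_kX_3R_k-c_k^{-1}u_{k+1}X_0R_{k-1}.\tag{5.4}$$

In this notation the three-term recurrences read

$$X_3=u_{k+1}X_2-b_kX_1,\qquad X_0=u_kX_1-c_kX_2.\tag{5.5}$$

Fix $|z_0|\le2$ and put $S=\max\{|X_1(z_0)|,|X_2(z_0)|\}$. By (5.5), $|X_i(z_0)|\le4S$ for all four indices. Let $\delta=\mu^2/(16n^2)$.

The polynomials $X_0,\dots,X_3$ and $u_k+u_{k+1}$ have fewer than $4n$ zeros in total. Each zero excludes an interval of radii of length $2\delta$. So some circle centered at $z_0$, of radius at most $8n\delta=\mu^2/(2n)$, stays at distance at least $\delta$ from all of them. On this circle, $|u_k|,|u_{k+1}|\le4$ and $|u_k+u_{k+1}|\ge2\delta$.

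Let $D$ be the open disk of radius $\mu^2/2$ about $z_0$. If $X_i$ has no zero in $D$, factoring it shows that on the circle

$$|X_i|\le(1+1/n)^n|X_i(z_0)|\le11S=:L .$$

By Lemma 5.1, no two consecutive $X_i$ both have zeros in $D$. So one of the following cases holds, and in each we apply (5.5) on the circle.

- Both $X_1$ and $X_2$ are zero-free in $D$. Then $|X_0|,|X_3|\le5L$.
- Both $X_1$ and $X_3$ are zero-free in $D$. Then $|u_{k+1}X_2|\le2L$, so $|u_{k+1}X_0|\le18L$.
- Both $X_0$ and $X_2$ are zero-free in $D$. Then $|u_kX_1|\le2L$, so $|u_kX_3|\le18L$.

In every case, $|u_kX_3|$ and $|u_{k+1}X_0|$ are at most $20L=220S$. Now (5.3), (5.4), and $|c_k|\ge\mu$ give, on the circle,

$$\|Y\|\le\frac{220S}{2\delta}\cdot\frac{9n}{\mu^2\delta}\le2^{18}n^5\mu^{-6}S .$$

By the maximum principle, the same bound holds at $z_0$. ∎

We can now state the nonsymmetric form of Paige's theorem.

**Theorem 5.3.** *For all tridiagonal coefficients as in Section 3, with $\|\underline T_n\|,\|\underline{\tilde T}_n\|\le\tau$,*

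$$\hat\sigma_n\le\mu_n\le10\,n\tau\,(\hat\sigma_n/\tau)^{1/12}.\tag{5.6}$$

*Consequently, every perturbed Lanczos process of length $n$ satisfies*

$$\|W_{n+1}^TV_{n+1}-I\|\le60\,n^2\eta\,(10n\tau/\mu_n)^{24}.$$

*Proof.* Scale so that $\tau=1$. We show that $\sigma(z)\ge(\mu/(10n))^{12}$; the argument for $\tilde\sigma$ is the same. For $|z|>2$ we have $\sigma(z)\ge1$, so assume $|z|\le2$.

Let $\xi=(\underline T_n-z\underline I)x$, and put $x_{n+1}=0$ and $g=\|\xi\|/\nu$. The recurrence for $\tilde y$ gives

$$\sum_{i\le j}\tilde y_i\xi_i=b_j\tilde y_j\,x_{j+1}-c_j\tilde y_{j+1}\,x_j .$$

The right side is a linear form in $(x_j,x_{j+1})$ whose kernel is spanned by $(y_j,y_{j+1})$. For $j<n$, Lemma 5.2 shows that one of its coefficients has modulus at least $\nu\|\tilde y^{(j)}\|$. The left side has modulus at most $\|\tilde y^{(j)}\|\|\xi\|$. Changing one coordinate by at most $g$ therefore moves $(x_j,x_{j+1})$ into the kernel. So there is a scalar $t_j$ with

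$$|x_j-t_jy_j|\le g,\qquad|x_{j+1}-t_jy_{j+1}|\le g.\tag{5.7}$$

Since $\xi_{n+1}=c_nx_n$ and $|c_n|\ge\nu$, this also holds for $j=n$ with $t_n=0$.

Let $j<n$. By (5.7), $|(t_j-t_{j+1})y_{j+1}|\le2g$. Subtracting $t_{j+1}$ times the recurrence for $y$ from row $j+1$ gives

$$|c_j(x_j-t_{j+1}y_j)|\le\|\xi\|+4g\le5g,$$

and hence $|(t_j-t_{j+1})c_jy_j|\le6g$. Lemma 5.2 now yields $|t_j-t_{j+1}|\,\|y^{(j)}\|\le6g/\nu$. Therefore

$$|x_i|\le g+\sum_{j=i}^{n-1}|t_j-t_{j+1}||y_i|\le\frac{6n\|\xi\|}{\nu^2}.$$

Thus $\sigma(z)\ge\nu^2/(6n^{3/2})\ge(\mu/(10n))^{12}$, because $6\cdot2^{36}<10^{12}$. This proves (5.6), and Theorem 4.3 gives the last assertion. ∎

## 6. Bounds on $\|\Delta A\|$ and $\|r_n\|$ for finite precision $s$-step BICG

We return to the question of [2]. The quantities $\hat\sigma_n$ and $\mu_n$ now refer to the computed coefficients (3.4).

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $A$ be any real matrix with $\|A\|=1$. Suppose that $n$ iterations of finite precision $s$-step BICG satisfy (3.2) and (3.3), and that either*

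$$C\omega^Cn^3\epsilon_\Gamma\le\min\{1,\hat\sigma_n^2\}\qquad\text{or}\qquad C\omega^Cn^{27}\epsilon_\Gamma\le\min\{1,\mu_n^{24}\}.\tag{6.1}$$

*Then the updated residuals $r_0,\dots,r_n$ are linearly independent, and $\|V_{n+1}^+\|\le4\omega\sqrt{n+1}$. There is a matrix $\Delta A$ with $\|\Delta A\|\le C\omega^Cn\epsilon_\Gamma$ such that*

$$\operatorname{span}\{r_0,\dots,r_i\}=\mathcal K_{i+1}(A+\Delta A,r_0)\qquad(0\le i\le n),$$

*and*

$$\|r_n\|\le32\,\omega^3(n+1)\min_{\deg\varphi\le n,\ \varphi(0)=1}\|\varphi(A+\Delta A)r_0\|.\tag{6.2}$$

*Proof.* Under either condition, Lemma 3.2 applies. For $C$ large enough, Theorem 4.3 or Theorem 5.3 then gives $\|W_{n+1}^TV_{n+1}-I\|\le1/2$. Since $\|v_j\|=1$ and $\|w_j\|\le2\omega$, it follows that

$$\sigma_{\min}(V_{n+1})\ge\frac1{4\omega\sqrt{n+1}},\qquad\sigma_{\min}(W_{n+1})\ge\frac1{2\sqrt{n+1}}.\tag{6.3}$$

As in [2, 17], put $\Delta A=-[f_1,\dots,f_n]V_n^+$. Then $\Delta A=O(n\epsilon_\Gamma)$ and $(A+\Delta A)V_n=V_{n+1}\underline T_n$, which proves the statement about Krylov spaces.

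Let $x=(\|r_0\|^{-1},\dots,\|r_n\|^{-1})^T$. By (3.4), $x^T\underline T_n=0$. For each admissible $\varphi$ there is a vector $y$ with

$$\varphi(A+\Delta A)r_0=V_{n+1}\big(\|r_0\|e_1-\underline T_ny\big).$$

The vector in parentheses has inner product 1 with $x$. Hence (6.3) gives

$$\|\varphi(A+\Delta A)r_0\|\ge\frac1{4\omega\sqrt{n+1}\,\|x\|}.\tag{6.4}$$

Now divide the dual direction recurrence in (3.5) by $\hat\rho_i$ and sum over $i$. This gives

$$\tilde p_n/\hat\rho_n=W_{n+1}x+O(\sqrt n\,\epsilon_\Gamma\|x\|).$$

By (6.1) and (6.3), the right side has norm at least $\|x\|/(4\sqrt{n+1})$. By (3.3) and $\|w_{n+1}\|\le2\omega$, the left side has norm at most $2\omega^2/\|r_n\|$. Thus $\|r_n\|\|x\|\le8\omega^2\sqrt{n+1}$, which together with (6.4) proves (6.2). ∎

**6.1. Comments.** The $s$-step bases enter only through $\epsilon_\Gamma$. They affect the size of $\Delta A$ and the thresholds in (6.1). For a given $\omega$, they do not affect the amplification factor in (6.2).

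A small residual estimate describes a true approximate eigenpair of $A$ when it first appears. Suppose that Lemma 3.2 applies at step $n$ and that (6.1) held at step $n-1$. If $\|y\|=1$ and $\|(\underline T_n-\theta\underline I)y\|=\sigma$, then (3.1) and (6.3) show that $x=V_ny$ satisfies

$$\|Ax-\theta x\|/\|x\|=O\big(n(\sigma+\epsilon_\Gamma)\big).$$

The same holds on the left.

Three limitations remain. Condition (3.3) is assumed rather than proved. Theorem 6.1 concerns the updated residual and makes no claim after both conditions in (6.1) fail. Finally, the exponent 24 is too large to give useful numbers in double precision. Theorems 4.4 and 5.3 show that the best exponent for ordinary Ritz pairs in the local error model lies between 2 and 24, and we do not know its value.
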